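# Lower bounds on the risk of Non Negative Basis Pursuit Denoising with a prescribed tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Malgouyres and Zeng write Basis Pursuit with a freely chosen dictionary and a tolerance on the residual. We bound from below the mean squared error of this model in $\mathbb R^N$, for standard Gaussian noise and a tolerance fixed before the noise is drawn.

For every dictionary of $M\le \exp(\sqrt N/\log N)$ atoms and every signal of energy at least $\sqrt N$, the error is at least $(1-o(1))\sqrt{N\log L}/L$, where $L=\log(M/\sqrt N)$. No incoherence, normalization or sparsity is assumed. The constant is sharp for $4N\le M\le\exp(N^{1/4})$.

For dictionaries of any size, even infinite, with condition number polynomial in $N$, the smallest possible worst-case error on multiples of single atoms is $N^{1/4+o(1)}$. The penalized model achieves $O(\log N)$ with an orthonormal basis.

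AMS Classification: 41A45, 62C20, 52A23, 60D05

Keywords: Basis Pursuit, parameter tuning, lower bound, projection onto a polytope

## 1 Introduction

### 1.1 Recollection on the model

We call *dictionary* a compact set $\mathcal D\subset\mathbb R^N$ whose convex hull $K$ contains $0$ in its interior. Its elements are the *atoms*. It defines the functional
$$E(w)=\min\{s\ge0,\ w\in sK\}.$$
When $\mathcal D=(\psi_i)_{i\in I}$ is finite, $E(w)$ is the least value of $\sum_i\lambda_i$ over the decompositions $w=\sum_i\lambda_i\psi_i$ with $\lambda_i\ge0$.

For a datum $v$ and the Euclidean norm $\|\cdot\|$, the penalized Basis Pursuit model is
$$\min_w\ \|w-v\|^2+\lambda E(w).\tag{1}$$
Malgouyres and Zeng [13] design their algorithm for the variant
$$(D)\qquad \min_w\ E(w)\quad\text{under the constraint }\|w-v\|\le\tau .$$
They stress two advantages. The dictionary can be shaped around the structures one wishes to recover, and $\tau$ can be deduced from the noise level. We ask how accurate $(D)$ can be when both choices are made as well as possible. The answer limits every algorithm that converges to its solution.

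Let $v=x+z$, where $x$ is deterministic and $z$ is a standard Gaussian vector. Other noise levels follow by scaling. We write $x_\tau$ for the solution of $(D)$ and call *risk* the quantity
$$\mathcal R(x,\tau)=\mathbb E\|x_\tau-x\|^2 .$$
The tolerance $\tau$ may depend on $\mathcal D$ and on $x$, but not on $z$.

Berk, Plan and Yilmaz [4, 5] proved that $(D)$ is suboptimal for very sparse signals and the $l^1$ norm, with identity or subgaussian measurements. They conjectured that a similar statement holds for general convex sets $K$ [5, Section II]. We prove two lower bounds for general dictionaries.

The first concerns dictionaries of at most $M$ atoms. Throughout the paper, except in Proposition 2 and its proof,
$$N<M\le\exp\Big(\frac{\sqrt N}{\log N}\Big),\qquad L=\log\frac M{\sqrt N},\qquad \rho=\frac{\sqrt{N\log L}}{L}.\tag{2}$$
Theorem 1 states that $\mathcal R(x,\tau)\ge(1-o(1))\rho$ for every $\tau$ and every $x$ with $\|x\|^2\ge\sqrt N$. This holds even if the dictionary was designed for $x$.

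Since $\rho$ decreases with $M$, one may try a huge or infinite dictionary. The second bound shows how far this can go. Let
$$\mathcal X=\{a\psi,\ a\ge0,\ \psi\in\mathcal D\},\qquad \kappa=\frac{\max_{\|w\|=1}E(w)}{\min_{\|w\|=1}E(w)}$$
be the set of one-atom signals and the condition number. Corollary 1 and Proposition 4 give, for large $N$,
$$c\Big(\frac N{\log N}\Big)^{1/4}\ \le\ \inf_{\mathcal D:\ \kappa\le N}\ \inf_{\tau}\ \sup_{x\in\mathcal X}\mathcal R(x,\tau)\ \le\ C\,(N\log N)^{1/4}.\tag{3}$$

### 1.2 Sketch of the paper

Section 2 contains the lower bounds. We write $(D)$ as a projection (Section 2.1) and show that its error is nearly a deterministic function of $\|z\|^2-\tau^2$ (Section 2.2). A sharp inequality between the risk and the degrees of freedom of a projection onto a polytope then settles the finite case (Section 2.3). Its proof, which is the main step, is in the Appendix. Section 2.4 treats dictionaries of any size.

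Section 3 gives the example showing sharpness (Sections 3.1 and 3.2), discusses earlier work (Section 3.3) and compares the models (Section 3.4).

The letters $c,C$ denote positive absolute constants. The symbol $o(\cdot)$ refers to $N\to\infty$, uniformly in $M$, $\mathcal D$, $x$ and $\tau$. From (2),
$$L\ge\tfrac12\log N,\qquad \log N=o(\rho),\qquad \rho=o(\sqrt N).$$

## 2 Building the lower bounds

### 2.1 Formulation with projections

Fix $\mathcal D$ and $x$. For $s\ge0$, let $h_s$ be the projection of $z$ onto $Q_s=sK-x$. Set
$$\Delta_s=\|z\|^2-\|z-h_s\|^2=2\langle z,h_s\rangle-\|h_s\|^2,\qquad \Delta=\|z\|^2-\tau^2 .$$
The function $s\mapsto\Delta_s$ is continuous and nondecreasing, and equals $\|z\|^2$ for large $s$. The optimal value $\hat s$ of $(D)$ is the smallest $s\ge0$ with $\Delta_s\ge\Delta$. Hence $x_\tau$ is unique, and
$$e_\tau:=x_\tau-x=h_{\hat s},\qquad \Delta_{\hat s}=\max(\Delta,\Delta_0).$$

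If $h$ is the projection of $z$ onto a closed convex set containing $y$, then
$$\|y-h\|^2\le\|z-y\|^2-\|z-h\|^2.\tag{4}$$
The sets $Q_s$ are nested, so $\|h_s-h_{s'}\|^2\le|\Delta_s-\Delta_{s'}|$. Since $\Delta_s\ge\Delta_0$, it follows that
$$\|e_\tau-h_s\|^2\le|\Delta-\Delta_s|\qquad\text{for all }s\ge0.\tag{5}$$

By dominated convergence, $\mathbb E\Delta_s$ goes continuously from $-\|x\|^2$ to $N$. For $N$ large and each integer $0\le j\le N^{3/4}+1$, we can therefore choose $s_j$ with $\mathbb E\Delta_{s_j}=j$. We write
$$R_j=\mathbb E\|h_{s_j}\|^2,\qquad k_j=\mathbb E\langle z,h_{s_j}\rangle=\frac{j+R_j}2.\tag{6}$$

### 2.2 The error as a function of the noise energy

**Proposition 1** *For $N$ large, there is an event $\Omega_x$ of probability at least $1-N^{-2}$ on which the following holds. For every $\tau$ such that $0\le\Delta\le N^{3/4}$ and every $\eta\in(0,1)$, with $j=\lceil\Delta\rceil$,*
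$$\Big|\,\|e_\tau\|-\sqrt{R_j}\,\Big|\le\eta\sqrt{R_j}+\frac C\eta\sqrt{\log N}.$$

*Proof.* We use the Gaussian Poincaré inequality and its $L^p$ form [16, Theorem 2.2]: for $f$ locally Lipschitz and $p\ge2$,
$$\|f(z)-\mathbb Ef(z)\|_{L^p}\le C\sqrt p\ \big\|\,\|\nabla f(z)\|\,\big\|_{L^p}.$$
The map $z\mapsto\|h_{s_j}\|$ is 1-Lipschitz, so its mean is within $1$ of $\sqrt{R_j}$. The map $z\mapsto\Delta_{s_j}$ has gradient $2h_{s_j}$. Therefore
$$\big\|\,\|h_{s_j}\|-\sqrt{R_j}\,\big\|_{L^p}\le C\sqrt p,\qquad \|\Delta_{s_j}-j\|_{L^p}\le C\big(\sqrt{pR_j}+p\big).$$

Take $p=4\log N$. By Markov's inequality, each of these variables exceeds $e$ times its bound in absolute value with probability at most $N^{-4}$. Let $\Omega_x$ be the event that none does. On $\Omega_x$, (5) gives
$$\|e_\tau-h_{s_j}\|^2\le1+C\sqrt{R_j\log N}+C\log N .$$
We conclude with the triangle inequality and the arithmetic-geometric mean inequality. □

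### 2.3 Finite dictionaries

The quantity $k$ below is the number of degrees of freedom of the projection. The proof of the next proposition is given in the Appendix.

**Proposition 2** *For every $\varepsilon>0$ there is $k_0$ with the following property. Let $Q$ be the convex hull of $M$ points of a Euclidean space, and let $h$ be the projection onto $Q$ of a standard Gaussian vector $z$. If $k=\mathbb E\langle z,h\rangle$ satisfies $k>k_0$ and $M>k_0k$, then*
$$\mathbb E\|h\|^2\ge(1-\varepsilon)\,\frac{k}{\log(M/k)}.$$

**Theorem 1** *For every $\varepsilon>0$ there is $N_0$ such that the following holds for $N\ge N_0$ and $M$ as in (2). For every dictionary of at most $M$ atoms, every $x$ with $\|x\|^2\ge\sqrt N$ and every $\tau\ge0$,*
$$\mathcal R(x,\tau)\ge(1-\varepsilon)\,\frac{\sqrt{N\log L}}{L}.$$

*Proof.* It suffices to prove the bound $(1-5\varepsilon)\rho$ for $\varepsilon<1/5$. We distinguish two positions of $\tau$.

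*First case: $\tau^2\ge N-2(1-\varepsilon)L\rho$.* The distance from $0$ to $Q_s$ goes continuously from $\|x\|$ to $0$. Choose $s$ for which it equals $N^{1/4}$, and let $y\in Q_s$ attain it. If $\|z-y\|\le\tau$, then $\hat s\le s$. In that case $e_\tau\in Q_s$, and so $\|e_\tau\|^2\ge\sqrt N$.

This happens as soon as $\langle z,y\rangle\ge0$ and $\|z\|^2\le\tau^2-\sqrt N$. Let $g$ be a standard normal variable. By symmetry and the Berry–Esseen theorem, that event has probability at least
$$\frac12\,\mathbb P\big(g\le-(1-\varepsilon)\sqrt{2\log L}-1\big)-\frac C{\sqrt N}\ \ge\ L^{\varepsilon-1}$$
for $N$ large. Here we used $(1-\varepsilon)^2<1-\varepsilon$ and $L\le\sqrt N/\log N$. Hence $\mathcal R(x,\tau)\ge\sqrt N L^{\varepsilon-1}\ge\rho$.

*Second case: $\tau^2<N-2(1-\varepsilon)L\rho$.* The variance of $\|z\|^2$ is $2N=o(L^2\rho^2)$. With probability $1-o(1)$, we thus have
$$z\in\Omega_x,\qquad\|z\|^2\le2N,\qquad\Delta\ge2(1-2\varepsilon)L\rho\ge2\sqrt N .$$
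We work on this event.

If $\Delta>N^{3/4}$, the inequality $\Delta\le\Delta_{\hat s}\le2\|z\|\|e_\tau\|$ gives $\|e_\tau\|^2\ge\sqrt N/8\ge\rho$.

Otherwise let $j=\lceil\Delta\rceil$. By (6), either $R_j\ge j$, or
$$\sqrt N\le j/2\le k_j\le j\le N^{3/4}+1 .$$
In the latter situation Proposition 2 applies to $Q_{s_j}$, and $\log(M/k_j)\le L$. In both situations,
$$R_j\ge(1-\varepsilon)\frac{j}{2L}\ge(1-3\varepsilon)\rho .$$
Since $\log N=o(\rho)$, Proposition 1 yields $\|e_\tau\|^2\ge(1-4\varepsilon)\rho$. Taking the expectation ends the proof. □

### 2.4 Dictionaries of any size

An *estimator* is any measurable function of $v$. If some estimator recovers the one-atom signals well, the dictionary can be covered by few balls.

**Proposition 3** *Assume that some estimator has risk at most $R$ at every point of $\mathcal X$, with $R\ge1$. Then the intersection of $\mathcal X$ with any ball of radius $r$ can be covered by at most $e^{44R}$ balls of radius $r/2$.*

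*Proof.* As $\mathcal X$ is a cone, we may assume $r=8\sqrt R$. Let $y$ be the center. In the intersection, take a maximal family $x_1,\dots,x_n$ with mutual distances larger than $4\sqrt R$. The balls of radius $r/2$ around these points form a cover.

Draw the signal uniformly from this family. By Markov's inequality, the $x_i$ nearest to the estimator is the right one with probability at least $3/4$. The mutual information between the signal and $v$ is at most $\max_i\|x_i-y\|^2/2\le32R$. Fano's inequality gives $\frac34\log n\le32R+\log2$. □

**Theorem 2** *There are absolute constants $c>0$ and $N_0$ such that the following holds for $N\ge N_0$ and every dictionary, finite or not. Assume that some estimator has risk at most $R$ on $\mathcal X$, with $R\ge1$, and that*
$$\Lambda:=R\log(\kappa N)\le c\,\frac{\sqrt N}{\log N}.$$
*Then, for every $x\in\mathbb R^N$ with $\sqrt N\le\|x\|^2\le N$ and every $\tau\ge0$,*
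$$\mathcal R(x,\tau)\ge c\,\frac{\sqrt{N\log\Lambda}}{\Lambda}.$$

*Proof.* Scaling $\mathcal D$ does not change $x_\tau$. We may thus assume $\kappa^{-1}\mathbb B\subset K\subset\mathbb B$, where $\mathbb B$ is the unit ball. Let $\theta=1/N$.

Apply Proposition 3 repeatedly, $\lceil\log_2(2\kappa/\theta)\rceil$ times, starting from $\mathbb B$. Keep one atom in each final ball that meets $\mathcal D$. We obtain $\mathcal D'\subset\mathcal D$ such that every atom is within $\theta/\kappa$ of $\mathcal D'$. It has at most $M=\lceil e^{C_1\Lambda}\rceil$ elements, for an absolute constant $C_1\ge2$. Comparing support functions, its convex hull $K'$ satisfies
$$(1-\theta)K\subset K'\subset K .$$
For $c$ small, $M$ satisfies (2), and $\Lambda\le L\le(C_1+1)\Lambda$.

Let $x'_\tau$ be the solution of $(D)$ for $\mathcal D'$. We claim that
$$\|x'_\tau-x_\tau\|\le3\sqrt\theta\,\|v\|.\tag{7}$$
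If $\|v\|\le\tau$, both solutions vanish. Otherwise $x_\tau$ is the projection of $v$ onto $\hat sK$, and $\|v-x_\tau\|=\tau$. Since $x_\tau\in\frac{\hat s}{1-\theta}K'$, the optimality of $x'_\tau$ gives $(1-\theta)x'_\tau\in\hat sK$. Also $\|x'_\tau\|\le\|v\|$, because $x'_\tau$ is the projection of $v$ onto a convex set containing $0$. By (4),
$$\|(1-\theta)x'_\tau-x_\tau\|^2\le(\tau+\theta\|v\|)^2-\tau^2\le3\theta\|v\|^2,$$
which implies (7).

As $\mathbb E\|v\|^2\le2N$, we get $\mathbb E\|x'_\tau-x_\tau\|^2\le18$. Theorem 1, applied to $\mathcal D'$ with $\varepsilon=1/2$, now gives $\mathcal R(x,\tau)\ge\rho/4-18\ge\rho/5$. □

**Corollary 1** *For $N$ large, every dictionary with $\log\kappa\le N^{1/3}$ and every $\tau\ge0$ satisfy*
$$\sup_{x\in\mathcal X}\mathcal R(x,\tau)\ge c\,\frac{(N\log N)^{1/4}}{\sqrt{\log(\kappa N)}}.$$

*Proof.* Let $R=(N\log N)^{1/4}/\sqrt{\log(\kappa N)}$, which is at least $1$. If the supremum exceeds $R$, there is nothing to prove. Otherwise $x_\tau$ itself is an estimator as in Theorem 2, and
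$$N^{1/4}\le\Lambda\le CN^{5/12}(\log N)^{1/4}.$$
At a point $x\in\mathcal X$ with $\|x\|^2=N$, that theorem gives a risk of at least $c\sqrt{N\log N}/(2\Lambda)=cR/2$. □

## 3 Sharpness and comparisons

### 3.1 Description of the example

**Proposition 4** *Let $N$ be large and let $M\ge4N$ satisfy (2). There is a dictionary of at most $M$ atoms, with $\kappa\le N$, such that for $\tau^2=N-2L\rho$,*
$$\sup_{x\in\mathcal X}\mathcal R(x,\tau)\le(1+o(1))\rho+CL .$$

When $\log M\le N^{1/4}$, we have $L=o(\rho)$. The constant of Theorem 1 is therefore sharp in that range. So is the constant of Proposition 2, since a larger one would pass to Theorem 1. Taking $L$ of order $(N\log N)^{1/4}$ gives the upper bound in (3).

We build the dictionary here and bound its risk in Section 3.2. Let $m=\lfloor M/2\rfloor$, and let $\Psi$ be an $N\times m$ matrix with independent $\mathcal N(0,1/N)$ entries. The atoms are its columns and their opposites.

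The matrix deviation inequality [11, Theorem 1.1], applied to the $l^1$ ball, reads
$$\mathbb E\sup_{\|b\|_1\le1}\big|\,\|\Psi b\|-\|b\|\,\big|\le C\sqrt{\log(2m)/N}.$$
Since $\log M\le2L$, with probability at least $0.9$ we have
$$\big|\,\|\Psi b\|-\|b\|\,\big|\le C\sqrt{L/N}\,\|b\|_1\qquad\text{for all }b\in\mathbb R^m.\tag{8}$$
With probability $1-o(1)$, the first $2N$ columns have smallest singular value at least $1/3$ [7, Theorem II.13]. These two properties give $(3\sqrt{2N})^{-1}\mathbb B\subset K\subset2\mathbb B$, and so $\kappa\le N$.

Let $\xi=\Psi^Tz$ and $T=\max_i|\xi_i|$. For $t\ge 0$, set
$$A(t)=\sum_i(|\xi_i|-t)_+^2,\qquad B(t)=\sum_i(\xi_i^2-t^2)_+ .$$
We claim that, with probability $1-o(1)$, we have $\|z\|^2\ge N/2$, the equation $B(t_*)=10L\rho$ has a solution, and
$$T^2\le5L,\qquad t_*\ge\sqrt L,\qquad A(t)\le\frac{B(t)}{2L}+o(\rho)\quad\text{for all }t\ge t_*.\tag{9}$$

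Given $z$, the $\xi_i$ are independent centered Gaussian variables of variance $\|z\|^2/N$. This variance tends to $1$ in probability, so by scaling we may treat them as standard. Then $T^2\le(2+o(1))\log M$ with probability $1-o(1)$, which gives the first bound.

Let $p(t)=\mathbb P(|\xi_1|>t)$. The Gaussian tail expansion gives, as $t\to\infty$,
$$\mathbb EB(t)\sim2mp(t),\qquad\mathbb EA(t)\sim\frac{2mp(t)}{t^2},\qquad \operatorname{Var}B(t)+t^4\operatorname{Var}A(t)\le Cmp(t).$$
For fixed $u>0$, define $t_u$ by $\mathbb EB(t_u)=uL\rho$. Then $t_u^2\sim2L$ and $mp(t_u)\to\infty$. By Chebyshev's inequality, $B(t_u)/(L\rho)\to u$ and $A(t_u)/\rho\to u/2$ in probability. Let $u$ run over a finite grid of $(0,11]$ of arbitrarily small mesh. Since $A$ and $B$ are nonincreasing, the claim follows.

By Fubini's theorem, we can now fix $\Psi$ satisfying (8) and $\kappa\le N$, for which the claimed properties hold with probability at least $1/2$ in $z$.

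### 3.2 Risk of the example

*Proof of Proposition 4.* Let $x=\Psi b^*\in\mathcal X$, where $b^*$ vanishes outside one index $i_0$. We first show that, when (9) holds,
$$\|e_\tau\|^2\le\frac{\Delta}{2L}+CL+o(\rho)\qquad\text{for every }\tau\text{ with }0\le\Delta\le7L\rho.\tag{10}$$

On the set $\{b,\ \|b^*+b\|_1\le s\}$, consider
$$\Phi(b)=2\langle\xi,b\rangle-\|\Psi b\|^2,\qquad\Phi_0(b)=2\langle\xi,b\rangle-\|b\|^2 .$$
Let $\hat b$ and $b^0$ be their respective maximizers. Then $h_s=\Psi\hat b$ and $\Delta_s=\Phi(\hat b)$. The vector $b^*+b^0$ is the soft thresholding of $b^*+\xi$ at some level $t$, with $t=\infty$ when $s=0$.

Let $s_*$ be the value of $s$ corresponding to $t_*$. Then
$$s_*\le\|b^*\|_1+\frac{B(t_*)}{2t_*}\le\|b^*\|_1+5\sqrt L\,\rho .$$
For $s\le s_*$, every admissible $b$ thus satisfies $\|b\|_1\le5\sqrt L\rho+2\|b\|$. By (8), and because $L\rho/\sqrt N=\sqrt{\log L}=o(\sqrt\rho)$,
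$$|\Phi(b)-\Phi_0(b)|=o(\rho+\|b\|^2).$$
By (4), we also have $\|\hat b-b^0\|^2\le\Phi_0(b^0)-\Phi_0(\hat b)$, which is therefore $o(\rho+\|\hat b\|^2+\|b^0\|^2)$. We deduce that
$$\|h_s\|^2=\|b^0\|^2+o(\rho+\|b^0\|^2),\qquad\Delta_s=\Phi_0(b^0)+o(\rho+\|b^0\|^2).\tag{11}$$

Let $r=\xi_{i_0}-b^0_{i_0}$, so that $|r|\le t$. The soft thresholding formula gives
$$\|b^0\|^2\le A(t)+2T^2+2r^2,\qquad B(t)-r^2\le\Phi_0(b^0)\le B(t)+T^2-r^2.\tag{12}$$
Since $t_*\le T$, relations (9), (11) and (12) give $\Delta_{s_*}\ge9L\rho$. In the situation of (10), we thus have $\hat s\le s_*$. Take $s=\hat s$.

- If $t\le T$, then $r^2\le5L$ and $\Delta_{\hat s}=\Delta$. By (9) and (12), $\|b^0\|^2\le B(t)/(2L)+20L+o(\rho)\le C(\rho+L)$. By (11) and (12), $B(t)\le\Delta+5L+o(\rho+L)$. This gives (10).
- If $t>T$, then $A(t)=B(t)=0$. Since $\Delta_{\hat s}\ge0$, relations (11) and (12) force $r^2\le6L+o(\rho)$. This gives (10) again.

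Now choose one $z\in\Omega_x$ satisfying (9) and $\|z\|^2\ge N/2$. Apply (10) and Proposition 1 with $\tau^2=\|z\|^2-j$ and with $\eta$ tending slowly to $0$. We obtain
$$R_j\le\frac j{2L}+CL+o(\rho)\qquad\text{for }0\le j\le7L\rho.\tag{13}$$

Finally, set $\tau^2=N-2L\rho$, so that $\mathbb E\Delta=2L\rho$. Let $\Omega'=\Omega_x\cap\{0\le\Delta\le6L\rho\}$. On $\Omega'$, Proposition 1 and (13) give $\|e_\tau\|^2\le\Delta/(2L)+CL+o(\rho)$. Outside $\Omega'$, we use (5) in the form
$$\|e_\tau\|^2\le2\|h_{s_0}\|^2+2|\Delta_{s_0}|+2|\Delta| .$$
By the Poincaré inequality and (13), the first two terms have total expectation at most $2R_0+4\sqrt{R_0}\le CL+o(\rho)$.

For the last term, we use [10, Lemma 1]: each of the events $\|z\|^2\le N-2\sqrt{Nu}$ and $\|z\|^2\ge N+2\sqrt{Nu}+2u$ has probability at most $e^{-u}$. Hence
$$\mathbb P(\Delta\le-y)\le L^{-1}e^{-y^2/(4N)}\quad(y\ge0),\qquad\mathbb P(\Delta>6L\rho)\le L^{-3}.$$
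Since $\mathbb E\Delta^2\le9L^2\rho^2$, the Cauchy–Schwarz inequality gives
$$\mathbb E\big(|\Delta|\,1_{\Omega'^c}\big)\le\frac{\sqrt{\pi N}}L+3L\rho\sqrt{L^{-3}+N^{-2}}=o(\rho).$$
In particular $\mathbb E(\Delta1_{\Omega'})=2L\rho+o(\rho)$. Adding the contributions ends the proof. □

### 3.3 Existing results

The closest work is that of Berk, Plan and Yilmaz. For the canonical basis and signals of fixed sparsity, they show in [4] that the ratio between the best worst-case risk of $(D)$ and the minimax risk tends to infinity. In [5] they prove a similar statement for subgaussian matrices of fixed aspect ratio. The split according to the position of $\tau$, and the use of the fluctuations of $\|z\|^2$, come from these papers.

Their proofs rely on Bellec's estimates of localized Gaussian widths of polytopes [2], whose lower estimate needs normalized vertices and a restricted isometry condition. Theorem 1 needs neither. It also holds at each signal of energy at least $\sqrt N$, and has the exact constant. Bellec [3] gives lower bounds for penalized estimators through the correlation between the noise and the error, which is the quantity $k$ of Proposition 2.

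Several ingredients of the proofs are classical.

- Splitting the data according to the face that receives the projection is the point of view of [12]. The identity between $k$ and the mean dimension of that face is used in [14].
- The random selection of vertices in the Appendix is a form of Maurey's method [15].
- Proposition 3 is the usual link between minimax risk and local entropy (see [17]).

Using the span of the whole face in the Appendix would prove Proposition 2 with the constant $1/2$. The constant $1$ comes from Lemma 1 below, which lets us keep only half of the vertices.

### 3.4 Comparison of the models

For the canonical basis and its opposites, model (1) with $\lambda=2\sqrt{2\log N}$ has risk at most $4\log N+2$ on $\mathcal X$ [8, Theorem 1]. By (3), no dictionary with $\kappa\le N$ lets $(D)$ approach this value. For the translation invariant local cosine dictionary of [13], we have $M=128N$, and the bound of Theorem 1 is
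$$(2-o(1))\frac{\sqrt{N\log\log N}}{\log N}.$$

We can also give a precise form to the conjecture of [5], in the case of denoising, one-atom signals and $\kappa\le N$. Let $R_*$ be the minimax risk on $\mathcal X$ over all estimators. It is at least $1$, since $\mathcal X$ contains a half-line.

- If $R_*=o(N^{1/4}/\sqrt{\log N})$, Theorem 2 shows that $\inf_\tau\sup_{\mathcal X}\mathcal R/R_*\to\infty$, whatever the dictionary.
- If $L\ge(N\log N)^{1/4}$, the dictionary of Proposition 4 has risk at most $CL$. By (8), its $2m$ atoms lie in $2\mathbb B$, at mutual distances larger than $1$. Applying Proposition 3 twice gives $R_*\ge cL$, so the ratio stays bounded.

Thus $1/4$ is the exponent below which a small minimax risk forces $(D)$ to be suboptimal.

We have not closed the gap of $\sqrt{\log N}$ in (3), and we do not know whether $\kappa$ can be removed from Corollary 1. The lower bounds are all $o(\sqrt N)$, so they matter only for signals that could otherwise be recovered very accurately. They do not apply to a tolerance computed from $v$.

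## Appendix: proof of Proposition 2

We begin with a property of the Gaussian measure on a simplex. When its total variance is small compared with the dimension, the normalized barycentric coordinates have variance at least about $1$ in most directions.

**Lemma 1** *Let $h$ have density proportional to $e^{-\|h\|^2/2}$ on a simplex of dimension $n\ge1$, and let $V=\mathbb E\|h-\mathbb Eh\|^2$. Let $\alpha_0,\dots,\alpha_n$ be its barycentric coordinates, $u_i=\alpha_i/\mathbb E\alpha_i$, and $\Gamma$ the covariance matrix of $(u_0,\dots,u_n)$. For $\delta\in(0,1)$, the number $\nu$ of eigenvalues of $\Gamma$ smaller than $1-\delta$ satisfies*
$$1\le\nu\le\frac C\delta\sqrt{(n+1)(V+1)}.$$

*Proof.* Identify the direction space of the simplex with $\mathbb R^n$. Let $W$ be the covariance of $h$, so that $\operatorname{tr}W=V$, and let $Y=W^{-1/2}(h-\mathbb Eh)$. The vector $Y$ is centered, with identity covariance. Its density $f$ is log-concave, and inside its support $-\nabla\log f(y)$ equals $Wy$ plus a constant vector.

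Write $u_i=1+\langle g_i,Y\rangle$, so that $\Gamma$ is the Gram matrix of the $g_i$. Let $a_i$ be the density of $u_i$ at $0$. It is the integral of $f$ over the facet $\{u_i=0\}$, divided by $\|g_i\|$. Let $\beta_i$ be the barycenter of that facet for the weight $f$.

The outer normal to the facet is $-g_i/\|g_i\|$. The divergence theorem, applied to the functions $y_jf(y)$, gives
$$I-W=-\sum_{i=0}^na_i\beta_ig_i^T.\tag{14}$$
Since $\langle\beta_i,g_i\rangle=-1$, taking traces yields $\sum_i a_i=n-V$. Hence
$$V\le n,\qquad\sum_{i=0}^n(1-a_i)=V+1.\tag{15}$$

We use two classical facts about a variable $u\ge0$ with a log-concave density $p$ (see [1]):
$$p(0)\,\mathbb Eu\le1,\qquad\operatorname{Var}u\le(\mathbb Eu)^2.\tag{16}$$
Indeed, $G(t)=\mathbb P(u>t)$ is log-concave with $G(0)=1$. So $G(t)\le e^{-p(0)t}$ and $G(t+t')\le G(t)G(t')$, and (16) follows by integration. Marginals of log-concave laws are log-concave, so (16) gives $a_i\le1$ and $\|g_i\|\le1$.

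Now tilt the law of $Y$ by $e^{\langle\theta,Y\rangle}/Z(\theta)$, where $Z(\theta)=\mathbb Ee^{\langle\theta,Y\rangle}$. The tilted law is still log-concave. We apply Jensen's inequality twice.

- On the facet, it shows that the tilted density of $u_i$ at $0$ is at least $a_ie^{\langle\theta,\beta_i\rangle}/Z(\theta)$.
- For the probability density $u_if$, whose barycenter is $g_i$, it shows that the tilted mean of $u_i$ is at least $e^{\langle\theta,g_i\rangle}/Z(\theta)$.

By (16), the product of these two quantities is at most $1$. Therefore
$$\langle\theta,\beta_i+g_i\rangle\le\log\frac1{a_i}+2\log Z(\theta).$$
Centered log-concave variables of unit variance have uniformly exponential tails (Borell's lemma, see [6, Section 2.4]). Thus $\log Z(\theta)\le C\|\theta\|^2$ for $\|\theta\|\le c$, and
$$\|\beta_i+g_i\|\le\frac1t\log\frac1{a_i}+Ct\qquad\text{for }0<t\le c.$$
Take $t=c\sqrt{1-a_i}$, or let $t\to0$ if $a_i=1$. As $a\log(1/a)\le1-a$, we get
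$$\|a_i\beta_i+g_i\|\le a_i\|\beta_i+g_i\|+(1-a_i)\le C\sqrt{1-a_i}.$$

Rewrite (14) as
$$I-\sum_ig_ig_i^T=W-\sum_i(a_i\beta_i+g_i)g_i^T .$$
By (15) and the Cauchy–Schwarz inequality, the sum of the singular values of this matrix is at most
$$V+C\sum_i\sqrt{1-a_i}\le C\sqrt{(n+1)(V+1)}.$$
The eigenvalues of $\Gamma$ are those of $\sum_ig_ig_i^T$, together with one zero. The lemma follows. □

We also need the following result of Guruswami and Sinop [9, Theorem 1.1], where $\|\cdot\|_F$ is the Frobenius norm. For every matrix $U$ and all integers $r\ge\nu\ge1$, there are at most $r$ columns of $U$ such that the orthogonal projector $P$ onto their span satisfies
$$\|U-PU\|_F^2\le\frac{r+1}{r+1-\nu}\ \min_{\operatorname{rank}U'\le\nu}\|U-U'\|_F^2.\tag{17}$$

We turn to Proposition 2. Let $q_1,\dots,q_M$ be the given points. Add $M$ coordinates to the space, and move $q_i$ by $\eta$ along the $i$-th new axis. The points become affinely independent. As $\eta\to0$, the projections stay bounded and converge pointwise, so $k$ and $\mathbb E\|h\|^2$ converge. We may therefore assume that $Q$ is a simplex.

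Write $R=\mathbb E\|h\|^2$ and $\ell=\log(M/k)$. We may assume $R\le k/\ell$. Fix $\delta\in(0,1)$. The proof has three stages.

**1. Conditioning on the face.** Let $S$ index the vertices of the face whose relative interior $F_S$ contains $h$. A given value of $S$ is taken exactly when $z\in F_S+N_S$, where the normal cone $N_S$ is orthogonal to the directions of $F_S$. Inside this set, $h$ is an affine function of $z$ with divergence $|S|-1$. Gaussian integration by parts gives
$$\mathbb E|S|=k+1 .$$

Write $z=h+w$ with $w\in N_S$. For any fixed vertex $q$ of the face,
$$\|z\|^2=\|h\|^2+2\langle q,w\rangle+\|w\|^2 .$$
So, given $S$, the vectors $h$ and $w$ are independent, and $h$ has density proportional to $e^{-\|h\|^2/2}$ on $F_S$. Let $\mu_S$ and $V_S$ be its conditional mean and total variance. Then
$$\mathbb E\big(\|\mu_S\|^2+V_S\big)=R,\qquad\mathbb E\langle z,\mu_S\rangle=k-\mathbb EV_S\ge k-R.\tag{18}$$

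**2. Keeping half of the vertices.** Fix $S$ with $|S|\ge2$, and apply Lemma 1 to the conditional law of $h$. Let $U$ be the matrix with columns $\mathbb E(\alpha_i\mid S)\,q_i$, for $i\in S$. Then
$$h=Uu,\qquad\mu_S=U\mathbf 1,\qquad V_S=\operatorname{tr}(U\Gamma U^T).$$
Let $\Pi$ be the spectral projector of $\Gamma$ for its $\nu$ eigenvalues below $1-\delta$. We have $V_S\ge(1-\delta)\|U-U\Pi\|_F^2$, and $U\Pi$ has rank at most $\nu$.

For $J\subset\{1,\dots,M\}$, let $P_J$ be the orthogonal projector onto the linear span of $(q_i)_{i\in J}$. By (17) with $r=\lceil\nu/\delta\rceil$, there is $J_S\subset S$ such that
$$|J_S|\le\frac C{\delta^2}\sqrt{|S|(V_S+1)},\qquad\|(I-P_{J_S})U\|_F^2\le\frac{V_S}{(1-\delta)^2}.\tag{19}$$
When $|S|=1$, (19) holds with $J_S=S$.

Draw independent uniform signs $\sigma=(\sigma_i)$, independent of $z$, and set
$$J=J_S\cup\{i\in S,\ \sigma_i=1\},\qquad y=\mu_S+(I-P_{J_S})U\sigma .$$
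Since $y=U(\mathbf 1+\sigma)-P_{J_S}U\sigma$, we have $P_Jy=y$. Averaging first over the signs, (18) and (19) give
$$\mathbb E\langle z,y\rangle\ge k-R,\qquad\mathbb E\|y\|^2\le\frac R{(1-\delta)^2}.$$
By the Cauchy–Schwarz inequality, and since $R\le k$ for $k_0$ large,
$$(k-R)^2\le\frac R{(1-\delta)^2}\ \mathbb E\|P_Jz\|^2.\tag{20}$$
Moreover, since $R\le k/\ell$, we have for $k_0$ large enough in terms of $\delta$
$$\mathbb E|J|\le\frac{k+1}2+\frac C{\delta^2}\sqrt{(k+1)(R+1)}\le(1+\delta)\frac k2.\tag{21}$$

**3. Counting the spans.** For a deterministic set $H\subset\{1,\dots,M\}$, the variable $\|P_Hz\|^2$ is chi-square with at most $|H|$ degrees of freedom. Hence
$$\mathbb E\sum_H\Big(\frac{k\sqrt\delta}M\Big)^{|H|}\exp\Big(\frac{1-\delta}2\|P_Hz\|^2\Big)\le\Big(1+\frac kM\Big)^M\le e^k .$$
Keep only the term $H=J$ and apply Jensen's inequality. This gives
$$\frac{1-\delta}2\,\mathbb E\|P_Jz\|^2\le k+\Big(\ell+\frac12\log\frac1\delta\Big)\mathbb E|J| .$$
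Let $C_\delta=2+\frac12\log\frac1\delta$. Combining the last inequality with (20), (21) and $R\le k/\ell$, we obtain
$$R\ge\frac{(1-\delta)^3}{1+\delta}\Big(1-\frac1\ell\Big)^2\frac k{\ell+C_\delta}.$$
Since $\ell>\log k_0$, it remains to choose $\delta$ small and then $k_0$ large. □
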